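# Worst-case limits of upper bounds and heuristics for the 2-club problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A 2-club of a graph with $n$ nodes is a node set that induces a subgraph of diameter at most two. A node of maximum degree and its neighbours form a 2-club whose size is within a factor $\sqrt n$ of the maximum. We show that this factor is optimal up to an additive constant: unless P = NP, no polynomial-time heuristic or upper bound guarantees the factor $\sqrt n-20$. The previous hardness factor was $n^{1/2-\varepsilon}$. We also determine the cost of smaller factors. Let $20\le t(n)\le\sqrt n-1$, with $t$ subject to mild regularity conditions. The factor $\sqrt n-t$ can be reached in time $2^{O(t\sqrt n)}$, and it requires time $2^{\Omega(t\sqrt n)}$ under the Exponential Time Hypothesis. Without any complexity assumption, it takes $\Theta(t\sqrt n)$ levels of the Lasserre hierarchy, starting from the relaxation with all roof and independent 2-dominating set inequalities.

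*Keywords:* Combinatorial optimization; Integer programming; 2-club problem; Heuristics; Inapproximability

## 1. Introduction

Consider a simple undirected graph $G=(V,E)$ with $n$ nodes and maximum degree $\Delta$. A set $S\subseteq V$ is a *2-clique* if any two of its nodes are at distance at most two in $G$. It is a *2-club* if the same holds in the induced subgraph $G[S]$. The 2-club problem asks for a 2-club of largest cardinality. It is used to detect cohesive groups in social and biological networks, Mokken (1979), Balasundaram et al. (2005).

The simplest feasible solution is the *star*, made of a node of degree $\Delta$ and its neighbours. This is the output of the heuristic *Constellation* of Bourjolly et al. (2000). Bourjolly et al. (2002) proved the problem NP-hard and gave an integer programming formulation. Carvalho and Almeida (2011) strengthened that formulation with new facets, among them the *roof inequalities*, and designed LP-based heuristics. On random instances their methods closed over 73% of the average gap left by the earlier ones. They also concluded from their tests that 2-clubs are harder to find than 2-cliques. Mahdavi Pajouh et al. (2016) later placed all these facets in a single larger family.

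On the worst-case side, Asahiro et al. (2010, 2018) showed that the ratio $O(n^{1/2})$ is achievable in polynomial time and that the ratio $n^{1/2-\varepsilon}$ is NP-hard for every $\varepsilon>0$. Kahruman-Anderoglu et al. (2016) showed that deciding whether some 2-club is larger than the star is NP-hard. These results leave room for a polynomial-time method with ratio $\sqrt n/2$, or even $\sqrt n/\log^{100}n$. For exact solution, Schäfer et al. (2012) find a 2-club with at least $n-k$ nodes, if one exists, in time $2^kn^{O(1)}$. Hartung et al. (2015) proved that the base 2 is optimal under the Strong Exponential Time Hypothesis.

This paper asks how much of the gap between the star and the LP bound can be closed in the worst case. Section 3 constructs graphs on which the two values differ by a factor above $\sqrt n-20$, the optimum equals one of them, and it is NP-hard to tell which. Sections 4 and 5 derive the following results.

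- Unless P = NP, the best ratio of a polynomial-time heuristic or upper bound lies between $\sqrt n-20$ and $\sqrt n$. For the LP bound with all the inequalities mentioned above, the same holds unconditionally.
- For sufficiently regular $t=t(n)$ with $20\le t\le \sqrt n-1$, the ratio $\sqrt n-t$ takes $\Theta(t\sqrt n)$ levels of the Lasserre hierarchy. Under the Exponential Time Hypothesis (ETH), it takes time $2^{\Theta(t\sqrt n)}$.
- In particular, under ETH the ratio $\frac34\sqrt n$ requires time $2^{\Omega(n)}$ for 2-clubs, whereas it can be reached in polynomial time for 2-cliques.

The reduction starts from satisfiability and does not use the PCP theorem.

## 2. Formulations and bounds for the 2-club problem

Write $N_a$ for the set of neighbours of node $a$, and $x(A)=\sum_{i\in A}x_i$. Formulation $(P)$ of Bourjolly et al. (2002) maximizes $x(V)$ over $x\in\{0,1\}^V$ subject to

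$$x_a+x_b-x(N_a\cap N_b)\le 1\qquad\text{for all distinct non-adjacent } a,b. \tag{1}$$

When $a$ and $b$ are at distance greater than two, (1) is the *packing constraint* $x_a+x_b\le1$. We denote the optimum by $Z(P)$, the optimum of the linear relaxation by $Z(P_{LP})$, and the largest size of a 2-clique by $K(G)$.

Mahdavi Pajouh et al. (2016) introduced the *independent 2-dominating set inequalities*. For an independent set $I$, they read

$$x(I)-\sum_{c\notin I}\max\{|N_c\cap I|-1,\,0\}\,x_c\le 1. \tag{2}$$

To see that (2) is valid, let a 2-club $S$ contain $a\in I$. Every other node of $S\cap I$ is adjacent to some $c\in S\cap N_a$, and each such $c$ serves at most $|N_c\cap I|-1$ of them.

For $|I|=2$, inequality (2) is (1). If the nodes of $I$ are at pairwise distance greater than two, it is the *BBT inequality* $x(I)\le 1$ of Balasundaram et al. (2005). The strengthened neighbourhood and roof inequalities are also special cases.

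Let $R$ be the polytope defined by $0\le x\le1$ and all inequalities (2), and let $Z(R)=\max\{x(V):x\in R\}$. Every LP bound computed by Carvalho and Almeida (2011), with or without cutting planes, lies between $Z(R)$ and $Z(P_{LP})$.

A node has at most $\Delta^2$ other nodes within distance two. Greedy colouring therefore partitions $V$ into at most $\Delta^2+1$ sets, each giving a BBT inequality. Hence

$$\Delta+1\le Z(P)\le Z(R)\le\min\{n,\Delta^2+1\}\le\sqrt n\,(\Delta+1). \tag{3}$$

A heuristic has *ratio* $\rho(n)$ if, on all sufficiently large graphs, it returns a 2-club with at least $Z(P)/\rho(n)$ nodes. An upper bound on $Z(P)$ has ratio $\rho(n)$ if, on all sufficiently large graphs, it is at most $\rho(n)Z(P)$. By (3), both the star and the bound $\min\{n,\Delta^2+1\}$ have ratio $\sqrt n$. All algorithms in this paper are deterministic.

Smaller ratios will be written as $\sqrt n-t(n)$. An integer-valued function $t$ is *admissible* if it is computable in time polynomial in $n$ and, for all large $n$,

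$$20\le t(n)\le\sqrt n-1,\qquad t(n)\le t(n+1),\qquad t(2n)\le 2t(n).$$

Examples are the integer constants from 20 upwards, $\lceil\log n\rceil$, $\lfloor n^\alpha\rfloor$ for $0<\alpha<1/2$, and $\lfloor\varepsilon\sqrt n\rfloor$ for $0<\varepsilon<1$.

## 3. A family of extremal instances

A formula in conjunctive normal form will be called *normal* if each clause has two or three literals, on distinct variables, and each variable occurs at most three times. Its *size* is the number of variables plus the number of clauses.

A formula with $M$ clauses of this kind, but with unrestricted occurrences, can be *normalized* as in Tovey (1984). Each variable with several occurrences is replaced by one copy per occurrence, and the copies are tied by a cycle of implications. This preserves satisfiability and gives size at most $7M$. In particular, satisfiability of normal formulas is NP-complete.

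Proposition 1 is the source of all our lower bounds.

**Proposition 1.** *There is a constant $q_0$ with the following property. Let $q\ge q_0$ be a prime, let $r$ be an integer with $1\le r\le q/20$, and let $\Phi$ be a normal formula of size at most $rq/7$. In time polynomial in $q$ one can construct a graph $G$ and an integer $U\ge q^2+q+1$ such that:*

*(a) $q<\sqrt n\le q+r$, $\ \Delta=q+8r+11$, and $U/(\Delta+1)>\sqrt n-20r$;*

*(b) $Z(R)=Z(P_{LP})=K(G)=U$;*

*(c) $Z(P)=U$ if $\Phi$ is satisfiable, and $Z(P)=\Delta+1$ otherwise.*

The proof occupies the rest of this section, where $q$ is always a sufficiently large prime. We modify the polarity graph of a projective plane, Erdős et al. (1966), by replacing some of its triangles with gadgets. Any 2-club larger than the star will have to cover the whole plane, and hence take part in every gadget.

### 3.1. Orthogonal triples

Let $\Pi$ be the set of the $q^2+q+1$ points of the projective plane over $\mathbb F_q$. Points $(\xi_0:\xi_1:\xi_2)$ and $(\eta_0:\eta_1:\eta_2)$ are *orthogonal* if $\xi_0\eta_2+\xi_2\eta_0-2\xi_1\eta_1=0$. This form is non-degenerate. Thus the points orthogonal to a point $u$ form a line $u^\perp$ with $q+1$ points, and distinct points give distinct lines. In particular, exactly one point is orthogonal to two given distinct points.

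Put $o=(0:0:1)$. Then $o^\perp$ is the line $\xi_0=0$, which contains $o$.

To keep degrees small, the gadgets must be spread evenly over the lines.

**Proposition 2.** *For $1\le r\le q/20$ one can construct $r\lfloor q/3\rfloor$ pairwise disjoint triples of mutually orthogonal points outside $o^\perp$, such that each line contains at most $4r$ points of these triples.*

**Proof.** For $s,h\in\mathbb F_q$, let $p(s,h)=(1:s:s^2-h)$. Points $p(s,h)$ and $p(s',h')$ are orthogonal if and only if $h+h'=(s-s')^2$. So for $d\ne0$ and $0\le j<\lfloor q/3\rfloor$, the points

$$p\big((3j-1)d,\,2d^2\big),\qquad p\big(3jd,\,-d^2\big),\qquad p\big((3j+1)d,\,2d^2\big)$$

are mutually orthogonal. For a fixed $d$, all these points have different first arguments.

Choose $r$ non-zero values of $d$ for which the sets $\{2d^2,-d^2\}$ are pairwise disjoint. This can be done greedily, since each choice excludes at most six values. The resulting triples are disjoint and use at most $2r$ values of $h$.

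For fixed $h$, the condition that $p(s,h)$ lies on a given line is a non-trivial equation of degree at most two in $s$. Each line therefore contains at most $4r$ of the points. □

### 3.2. The graph

Let $\Phi$ have $\nu$ variables and $\mu$ clauses. Two triples *touch* if a point of one is orthogonal to a point of the other. Each triple touches at most $12r$ others.

Assign distinct triples first to the variables and then to the clauses, so that no clause's triple touches the triple of one of its own variables. This is possible because at each step at most $rq/7+36r<r\lfloor q/3\rfloor$ triples are unavailable.

Discard the unassigned triples, and call the points of the others *corners*. Give each occurrence of a variable its own corner in the triple of that variable.

Each point $u$ is represented by a set $F_u$ of nodes, said to lie *over* $u$:

- If $u$ is not a corner, $F_u$ consists of one *plain node*.
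- If $u$ is a corner of a variable, $F_u=\{u^+,u^-\}$.
- A clause with corners $w_0,w_1,w_2$ has nine nodes $c_0,\dots,c_8$, with $c_i$ over $w_{i\bmod 3}$.

There are also $8r+11$ *pendant nodes*, which lie over no point. The edges are of four types.

**(E1)** If $u$ and $v$ are distinct orthogonal points that are not in the same triple, every node of $F_u$ is joined to every node of $F_v$.

**(E2)** A variable with corners $u,v,w$ has the two triangles $u^+v^+w^+$ and $u^-v^-w^-$. A clause has the cycle $c_0c_1\cdots c_8c_0$.

**(E3)** Let $u$ be the corner given to an occurrence of a variable in a clause. All nine nodes of the clause are joined to $u^+$ if the occurrence is positive, and to $u^-$ if it is negated.

**(E4)** Each pendant node is joined to the node over $o$.

Note that a node over a corner has exactly one neighbour over each of the other two corners of its triple. Set

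$$U=q^2+q+1+6\mu,\qquad\text{so that}\qquad n=U+3\nu+8r+11.$$

**Proof of Proposition 1(a).** Clearly $n>q^2$. Also $n\le q^2+q+6rq/7+8r+12\le q^2+2rq$, so $\sqrt n\le q+r$.

A line contains at most $4r$ corners, so

$$\text{at most } q+1+8r \text{ nodes lie over any line.} \tag{4}$$

The node over $o$ has degree $q+8r+11$. By (4), and since a node has at most nine edges of type (E3), every other node has degree at most $q+8r+10$. Finally, $(q+8r+12)(q-8r-11)<q^2+q+1$, so

$$\frac{U}{\Delta+1}>q-8r-11\ge\sqrt n-9r-11\ge\sqrt n-20r.\qquad\square$$

### 3.3. Fractional solutions

Let $Q(\Phi)\subseteq[0,1]^\nu$ be the usual relaxation of $\Phi$. The two literals of variable $j$ have values $y_j$ and $1-y_j$, and the values in each clause must sum to at least one. The vector with all entries $1/2$ belongs to $Q(\Phi)$.

For $y\in Q(\Phi)$, define a vector $x^y$ of node weights. Plain nodes and clause nodes have weight 1, and pendant nodes have weight 0. The plus nodes of variable $j$ have weight $y_j$, and its minus nodes have weight $1-y_j$. Then $x^y(V)=U$.

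**Proposition 3.** *If $y\in Q(\Phi)$, then $x^y\in R$.*

**Proof.** Write $x=x^y$. Let $a,b$ be distinct, non-adjacent, non-pendant nodes that do not belong to the same variable. We claim that

$$x(N_a\cap N_b)\ge\min\{x_a,x_b\}. \tag{5}$$

If $a$ and $b$ belong to the same clause, their neighbours of type (E3) are common to both and have total weight at least one.

Otherwise they lie over distinct points $u$ and $v$ that are not in the same triple. Let $w$ be the point orthogonal to both. Then $w\notin\{u,v\}$, since otherwise $a$ and $b$ would be joined by (E1). The triples are disjoint, so by symmetry we may assume that $v$ and $w$ are not in the same triple. Then $b$ is adjacent to all of $F_w$. Node $a$ is either adjacent to all of $F_w$, which has weight at least one, or has a neighbour of type (E2) in $F_w$, which has weight $x_a$. This proves (5).

Now let $I$ be independent. Deleting pendant nodes from $I$ does not decrease the left side of (2), so assume that $I$ is non-empty and contains none. Let $a\in I$ have the largest weight. Keeping only the terms with $c\in N_a$ shows that the left side of (2) is at most

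$$x_a+\sum_{b\in I\setminus\{a\}}\big(x_b-x(N_a\cap N_b)\big).$$

By (5), a term of this sum can be positive only if $b$ belongs to the same variable as $a$. Such a node $b$ lies in the opposite triangle, so it is unique and $x_b=1-x_a$. The total is at most one. □

**Proof of Proposition 1(b).** Take all $y_j=1/2$. Proposition 3 gives $U\le Z(R)\le Z(P_{LP})$. By (5), the plain nodes, clause nodes and plus nodes form a 2-clique, so $K(G)\ge U$.

For the reverse inequalities it suffices to find $n-U=3\nu+8r+11$ disjoint pairs of nodes at distance greater than two. Pair the pendant nodes with distinct plain nodes not over $o^\perp$, of which there are at least $q^2-rq$. For a variable with corners $u,v,w$, take the pairs $\{u^+,v^-\}$, $\{v^+,w^-\}$ and $\{w^+,u^-\}$.

By symmetry we only check $u^+$ and $v^-$, which are non-adjacent. A path of length two between them that avoids (E3) would pass through $w^+$ or $w^-$, and neither is adjacent to both. A path that uses (E3) would pass through a node of a clause containing the variable. Such a node has only one neighbour among the six nodes of the variable, because the two triples do not touch and the variable occurs once in the clause. □

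### 3.4. Large 2-clubs

The next result describes the large 2-clubs of the polarity graph, even after a few edges have been added at each point. Its proof uses the case $\alpha=1$ of Theorem 6.2 of Bourgain et al. (2004):

> There are constants $C,\epsilon>0$ such that, for every prime $q$, a set of at most $q$ points and a set of at most $q$ lines in the projective plane over $\mathbb F_q$ have at most $Cq^{3/2-\epsilon}$ incidences.

The comparison of degrees in the proof adapts a known argument for graphs of diameter two with few common neighbours; see Bondy et al. (1999) and Devillers et al. (2024).

**Proposition 4.** *Let $q$ be a sufficiently large prime. Let $H$ be a graph on $\Pi$ whose edges are all pairs of distinct orthogonal points and some further pairs, called links, with each point in at most three links. If $X$ is a 2-club of $H$ and $|X|\ge q/3$, then either $X=\Pi$ or some point of $X$ is adjacent to all its other points.*

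**Proof.** Two distinct points have at most $1+3+3=7$ common neighbours in $H$. Similarly,

$$\text{a point } z\ne w \text{ has at most four neighbours on } w^\perp. \tag{6}$$

Suppose that neither conclusion holds, and put $m=|X|$.

We first show that $m\le67q$. Let $w\notin X$ and $A=X\cap w^\perp$. For $u\in A$, let $B(u)$ be the set of points of $A$ that are adjacent to $u$, or adjacent to a point of $X$ linked to $u$. By (6), $|B(u)|\le16$.

Distinct points $u,v\in A$ are adjacent or have a common neighbour $z\in X$. In the second case $z\ne w$, so $z$ is not orthogonal to both and must be linked to one of them. In either case $v\in B(u)$ or $u\in B(v)$. Hence $\binom{|A|}2\le16|A|$, which gives

$$|X\cap w^\perp|\le33\qquad\text{for every } w\notin X. \tag{7}$$

Fix $w\notin X$. The $q+1$ lines $z^\perp$ with $z\in w^\perp$ cover $\Pi$. By (7), at most 33 of these points $z$ lie in $X$. For each of the others, again by (7), $z^\perp$ contains at most 33 points of $X$. Thus $m\le 66(q+1)\le67q$.

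Next, let $\deg$ denote degree in $H[X]$, and let $u,v\in X$ be distinct and non-adjacent. Each neighbour of $v$ in $X$ is adjacent to $u$, or to a neighbour $z\in X$ of $u$. Here $z\ne v$, so each $z$ accounts for at most seven neighbours of $v$. Therefore $\deg v\le8\deg u$.

Choose $v$ of maximum degree, so that $\deg v\ge\sqrt{m-1}$. By assumption some $u\in X\setminus\{v\}$ is not adjacent to $v$. Apart from at most seven common neighbours, every other point of $X$ is non-adjacent to $u$ or to $v$. So at least $m-7$ points have degree at least $\sqrt{m-1}/64$.

It follows that the number of ordered pairs of orthogonal points in $X$ is at least

$$\frac{(m-7)\sqrt{m-1}}{64}-3m=\Omega(q^{3/2}).$$

These pairs are incidences between the $m$ points of $X$ and the $m$ lines $z^\perp$ with $z\in X$. Split the points, and likewise the lines, into at most 67 sets of size at most $q$. The incidence theorem then bounds the number of pairs by $67^2Cq^{3/2-\epsilon}$. For large $q$ this is a contradiction. □

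**Proof of Proposition 1(c).** If $y$ is a satisfying assignment, then $x^y$ is a binary point of $R$, and hence describes a 2-club with $U$ nodes. By part (b), $Z(P)=U$.

Conversely, let $S$ be a 2-club with $|S|>\Delta+1$. We show that $\Phi$ is satisfiable. A 2-club containing a pendant node lies within the star of the node over $o$, so $S$ contains no pendant node.

*Step 1: $S$ has a node over every point.* Link the corner given to each occurrence to the three corners of its clause. Each point is in at most three links, so this defines a graph $H$ as in Proposition 4. Every edge of type (E1), (E2) or (E3) lies over an edge of $H$. Consequently $X=\{u:S\cap F_u\ne\emptyset\}$ is a 2-club of $H$, and $|X|\ge|S|/3\ge q/3$.

Suppose that some $v\in X$ is adjacent to all other points of $X$. The number of nodes over $v$ and over the points linked to $v$ is at most $2+9$ if $v$ is a corner of a variable, at most $3+6$ if it is a corner of a clause, and 1 otherwise. All other nodes of $S$ lie over $v^\perp$. By (4), $|S|\le q+8r+12=\Delta+1$, a contradiction. Hence $X=\Pi$.

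*Step 2: if $S$ contains one end of an edge of type (E2), it contains the other.* Let $a\in S$ lie over a corner $u$, and let $w$ be another corner of the same triple. Suppose that the unique neighbour of $a$ over $w$ is not in $S$.

Take any of the $q$ points $v\in w^\perp\setminus\{u\}$. By Step 1, a path of length at most two in $G[S]$ joins $a$ to a node over $v$. If the path has a middle node, that node lies over a point $z\ne w$, and $z$ is not orthogonal to both $u$ and $v$. So one of the following holds in $H$:

- $v$ is adjacent to $u$, or to a point $z\neq w$ linked to $u$. By (6), this covers at most 16 points $v$.
- $v$ is linked to a point $z\in u^\perp$. Such a point $z$ is a corner, so this covers at most $3\cdot4r$ points $v$.

Thus $q\le16+12r\le 16+3q/5$, which is false for large $q$.

*Step 3: $S$ defines a satisfying assignment.* By Steps 1 and 2, $S$ contains all clause nodes and at least one triangle of each variable. It cannot contain both triangles, since they include a pair at distance greater than two. Set a variable to true if $S$ contains its plus triangle, and to false otherwise.

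In any clause, $c_0$ and $c_4$ are non-adjacent and lie over $w_0$ and $w_1$. Their neighbours over $w_2$ are $c_8$ and $c_5$, respectively, which are different. A path of length two between them in $G[S]$ must therefore use an edge of type (E3). Its middle node represents a literal of the clause and belongs to $S$, so that literal is true. □

## 4. Upper bounds

Let $\mathcal G$ be the class of graphs given by Proposition 1 with $r=1$. A normal formula of size $\sigma$ can be converted into a member of $\mathcal G$ in polynomial time, using a prime between $\max\{q_0,7\sigma\}$ and twice that number.

### 4.1. Valid inequalities and polynomial-time bounds

On $\mathcal G$, the inequalities (2) do not lower the basic LP bound at all. Proposition 5 shows that this weakness is shared by every efficient bound, unless P = NP.

**Proposition 5.**

*(a) The bound $Z(R)$ has ratio $\sqrt n$. There are arbitrarily large graphs with*

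$$Z(R)=Z(P_{LP})=K(G)=n-O(1)\qquad\text{and}\qquad Z(R)>(\sqrt n-20)\,Z(P).$$

*(b) Unless P = NP, no polynomial-time upper bound on $Z(P)$ is smaller than $Z(P_{LP})$ on all graphs of $\mathcal G$ in which the star is optimal, and none has ratio $\sqrt n-20$.*

**Proof.** The ratio in (a) follows from (3). For the examples, fix an unsatisfiable normal formula, take $r=1$, and let $q$ grow. Then $n-U=3\nu+19$ is constant.

For (b), every upper bound is at least $U$ when $\Phi$ is satisfiable. By Proposition 1, a bound with either stated property would be less than $U$ for all sufficiently large unsatisfiable formulas. It would therefore decide satisfiability. □

### 4.2. The Lasserre hierarchy

A relaxation can also be strengthened by the semidefinite hierarchy of Lasserre (2001). Let $Q$ be a non-empty polytope given by inequalities $g\ge0$ that include $0\le x_i\le1$. All polynomials are taken modulo $x_i^2=x_i$. A *functional of level $\ell$* for $Q$ is a linear map $L$ from polynomials to real numbers such that

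$$L(1)=1,\qquad L(gf^2)\ge0\quad\text{for every constraint } g\ge0 \text{ and every } f \text{ of degree at most }\ell.$$

By Farkas' lemma, the second condition then holds for every affine $g$ that is non-negative on $Q$, including $g=1$. Let $Z_\ell$ be the maximum of $L(x(V))$ over functionals of level $\ell$ for $R$. Thus $Z_0=Z(R)$, and $Z_\ell\ge Z(P)$ for all $\ell$.

We use the theorem of Grigoriev (2001) and Schoenebeck (2008) in the following form:

> There is $\delta>0$ such that, for every large $M$, some unsatisfiable formula $\Psi$ with at most $M$ clauses, each on three distinct variables, has a functional of level $\lfloor\delta M\rfloor$ for $Q(\Psi)$.

The theorem is often stated for functionals that are non-negative on low-degree squares and vanish on low-degree multiples of the indicator that a clause is false. That version implies ours at the cost of three levels. Indeed, the slack of a clause inequality is a combination of the indicators of the eight assignments to its variables. Each indicator is a square, and only the falsifying one has a negative coefficient.

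**Proposition 6.** *There is a constant $\gamma>0$ such that, for every admissible $t$:*

*(a) on all sufficiently large graphs, $Z_\ell\le(\sqrt n-t(n))\,Z(P)$ whenever $\ell\ge4t(n)\sqrt n$;*

*(b) there are arbitrarily large graphs with $Z_\ell=Z(P_{LP})>(\sqrt n-t(n))\,Z(P)$ for all $\ell\le\gamma\,t(n)\sqrt n$.*

**Proof.** (a) We use the standard technique of conditioning along a search tree. Put $\rho=\sqrt n-t(n)\ge1$ and $k=\lceil n-\rho^2\rceil\le2t(n)\sqrt n$.

Each vertex of the tree carries a set $D$ of deleted nodes and a polynomial $\chi$. At the root, $D=\emptyset$ and $\chi=1$. Stop if $|D|=k$ or if $V\setminus D$ is a 2-club. Otherwise choose $a,b$ at distance greater than two in $G[V\setminus D]$, and create three children:

$$\big(D\cup\{a\},\ \chi(1-x_a)\big),\qquad\big(D\cup\{b\},\ \chi x_a(1-x_b)\big),\qquad\big(D,\ \chi x_ax_b\big).$$

The third child is a *dead leaf*.

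The polynomials of the leaves sum to 1. Each has degree at most $2k\le\ell$, and satisfies $\chi^2=\chi$ and $\chi x_i=0$ for $i\in D$. Let $L$ be a functional of level $\ell$. Then $L(g\chi)\ge0$ for every affine $g$ that is non-negative on $R$. In particular $L(\chi)\ge0$ and, by (3),

$$L(\chi\,x(V))\le\min\{n-|D|,\ \Delta^2+1\}\,L(\chi). \tag{8}$$

At a dead leaf $N_a\cap N_b\subseteq D$, so the slack $g$ of (1) satisfies $g\chi=-\chi$. Hence $L(\chi)=0$.

At any other leaf, $n-|D|\le Z(P)$ or $n-|D|\le\rho^2$. In the latter case the minimum in (8) is at most the geometric mean of $\rho^2$ and $(\Delta+1)^2$, which is $\rho(\Delta+1)$. So in both cases the minimum is at most $\rho Z(P)$. Summing (8) over the leaves gives $L(x(V))\le\rho Z(P)$.

(b) For a large prime $q$, put $r=\lfloor t(q^2)/20\rfloor$ and $M=\lfloor rq/49\rfloor$. Let $\Psi$ and its functional $L'$ be as in the theorem above. Normalize $\Psi$ to a formula $\Phi$ of size at most $rq/7$, and apply Proposition 1. Since $q^2<n\le2q^2$, we have $20r\le t(n)\le80r$. Since $\Phi$ is unsatisfiable,

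$$U>(\sqrt n-20r)(\Delta+1)\ge(\sqrt n-t(n))\,Z(P).$$

Giving every copy of a variable the value of the original maps $Q(\Psi)$ into $Q(\Phi)$. Together with Proposition 3, this yields an affine map $\varphi:Q(\Psi)\to R$. Each coordinate of $\varphi$ is $0$, $1$, $y_j$ or $1-y_j$, and the coordinates sum identically to $U$.

Substituting $\varphi$ respects $x_i^2=x_i$ and does not increase degrees. It also turns each constraint of $R$ into an affine inequality valid on $Q(\Psi)$. Hence $L(f)=L'(f\circ\varphi)$ is a functional of level $\lfloor\delta M\rfloor$ for $R$, with $L(x(V))=U=Z(P_{LP})$.

Finally $t(n)\sqrt n\le84rq$, so $\lfloor\delta M\rfloor\ge\gamma\,t(n)\sqrt n$ for an absolute constant $\gamma>0$. □

## 5. Heuristics

### 5.1. Polynomial time

The satisfiable formulas give the corresponding limit for heuristics. Their graphs contain a 2-club with $n-O(\sqrt n)$ nodes, yet it is hard to improve on the star by a single node.

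**Proposition 7.** *Unless P = NP, no polynomial-time heuristic finds a 2-club larger than the star on all graphs of $\mathcal G$ with $Z(P)=Z(P_{LP})$, and none has ratio $\sqrt n-20$.*

**Proof.** By Proposition 1, a heuristic with either property would return more than $\Delta+1$ nodes for all sufficiently large satisfiable formulas. For unsatisfiable formulas no such 2-club exists. □

The same graphs settle the dependence on the degree up to an additive constant. On $\mathcal G$ we have $U/(\Delta+1)>q-19=\Delta-38$. Hence, unless P = NP, no polynomial-time heuristic guarantees the factor $\Delta-38$ for all large $\Delta$. By (3), the star guarantees the factor $\Delta$ whenever $\Delta\ge1$.

### 5.2. The time needed for smaller ratios

If the star misses the ratio $\rho$, then (3) forces the optimum to exceed $\rho^2$, so few nodes have to be deleted. The branching rule of Bourjolly et al. (2002), analysed by Schäfer et al. (2012), then applies. Proposition 8 shows that under ETH this combination is optimal up to the constant in the exponent.

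**Proposition 8.** *There is a constant $\gamma'>0$ such that, for every admissible $t$:*

*(a) some heuristic has ratio $\sqrt n-t(n)$ and runs in time $2^{2t(n)\sqrt n}\,n^{O(1)}$;*

*(b) if ETH holds, no heuristic or upper bound with that ratio can be computed in time $O\big(2^{\gamma' t(n)\sqrt n}\big)$.*

**Proof.** (a) Define $\rho$ and $k$ as in the proof of Proposition 6. Start from $V$. While the current set is not a 2-club and fewer than $k$ nodes have been deleted, choose two nodes at distance greater than two in the current subgraph and branch on which to delete. Return the largest among the star and the 2-clubs found. This takes time $2^kn^{O(1)}$.

A 2-club inside the current set omits one of the two chosen nodes. So if $Z(P)\ge n-k$, some branch reaches an optimal solution. Otherwise $Z(P)<\rho^2$, and (3) gives $Z(P)/(\Delta+1)\le\sqrt{Z(P)}<\rho$.

(b) By ETH, the sparsification lemma of Impagliazzo et al. (2001) and normalization, there is $\beta>0$ such that satisfiability of normal formulas of size $\sigma$ cannot be decided in time $O(2^{\beta\sigma})$.

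Given such a formula with $\sigma$ large, let $m$ be the least power of two with $m\lfloor t(m^2)/20\rfloor\ge7\sigma$. Then $m=O(\sigma)$, and $m$ tends to infinity with $\sigma$. Put $r=\lfloor t(m^2)/20\rfloor$ and choose a prime $q$ with $m\le q\le2m$. Proposition 1 applies and gives, in time polynomial in $\sigma$, a graph with $m^2<n\le8m^2$.

Since $t(n)\ge20r$, a heuristic or upper bound with ratio $\sqrt n-t(n)$ decides satisfiability, as in Propositions 5 and 7.

The minimality of $m$ gives $m\,t(m^2/4)<560\sigma$. Admissibility gives $t(n)\le t(8m^2)\le32\,t(m^2/4)$. Thus $t(n)\sqrt n\le96\cdot560\,\sigma$. With $\gamma'=\beta/10^5$, the total running time would be $O(2^{\beta\sigma})$, a contradiction. □

Taking $t(n)=\lfloor\varepsilon\sqrt n\rfloor$ shows that, under ETH, the ratio $(1-\varepsilon)\sqrt n$ requires time $2^{\Omega(n)}$ for every fixed $0<\varepsilon<1$.

The 2-clique problem behaves differently. We have $K(G)\le\Delta^2+1$, so if $K(G)<9n/16$ the star is within a factor $\frac34\sqrt n$ of $K(G)$. Otherwise, delete a maximal family of disjoint pairs at distance greater than two in $G$. There are at most $n-K(G)$ such pairs, so the remaining nodes form a 2-clique of size at least $2K(G)-n\ge n/8$. The better of these two solutions has ratio $\frac34\sqrt n$ and is found in polynomial time.

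## 6. Conclusions

In the worst case, the star and the elementary bound $\min\{n,\Delta^2+1\}$ are almost the best that polynomial time allows. Unless P = NP, their ratio $\sqrt n$ cannot be lowered by 20. Lowering it by an admissible amount $t$ takes $\Theta(t\sqrt n)$ Lasserre levels and, under ETH, time $2^{\Theta(t\sqrt n)}$. The comparison at ratio $\frac34\sqrt n$ gives, under ETH, a worst-case counterpart to the observation of Carvalho and Almeida (2011) that 2-clubs are harder than 2-cliques.

These results are asymptotic, and $q_0$ depends on the constants of the incidence theorem. They do not conflict with the gains reported on random graphs with up to 200 nodes. We have not optimized the constant 20, and its best value remains open.
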